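# How Small Can Synthetic Sources Be? Sharp Thresholds for Selection and for Signed Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synthetic-powered predictive inference can draw on a library of small synthetic sources, keeping those nearest to the real scores in Cramér–von Mises distance. Only a worst-case coverage bound is known for this step. We determine how large the sources must be to give nontrivial prediction sets with nominal coverage $1-\alpha$. Suppose that a fixed fraction of the sources have the real score distribution, and that the others are arbitrary at distance more than $\Delta$. For small $\alpha$ and $\Delta$, selection has a sharp threshold at $2\log(1/\alpha)/(\pi\Delta)^2$ points per source. We construct a method with weights of both signs that needs only $\log(1/\alpha)/(\pi\Delta)$ points, and prove that no procedure needs fewer. We also determine the number of sources required. Its logarithm is found with the exact leading constant whenever the sources are much smaller than selection needs.

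## 1 Introduction

### 1.1 Background and motivation

Split conformal prediction [1] turns $m$ calibration scores into a prediction set with coverage $1-\alpha$, but the set is trivial when $m+1<1/\alpha$. Synthetic-powered predictive inference (SPI), due to Bashari, Lotan, Lee, Dobriban and Romano [2], is designed for this regime. It takes a quantile of synthetic scores and confines it between two real order statistics. This gives a *guardrail*, a coverage bound that holds for any synthetic data. When $m+1<1/\alpha$, however, the guardrail of a nontrivial set lies below the nominal level.

In the variant SPI-Subset [2, Section 3.4.2], the synthetic data come from $L$ sources of $n$ points each. The method pools the sources with the smallest Cramér–von Mises statistics against the real scores. One experiment in [2] has $L=100$, $m=n=15$ and $\alpha=0.02$, so no single sample reveals the required quantile. The idea is that the bulk of a source shows whether it is relevant, and the relevant sources together supply the tail. Only the guardrail is proved for this method. We therefore ask: *how small can the sources be if we want nominal coverage, and is selection the right way to use them?*

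Related work is discussed in Appendix A.

### 1.2 Preview of the proposed method and key contributions

Selection must recognize a foreign source in order to remove it. Negative weights can cancel foreign sources without recognizing any of them.

For example, let $Z_j=\pm\frac12$ record on which side of the real median a source's $j$th score falls. Suppose every foreign source has $\mathbb EZ_j=\pm\delta$. Give the third score the weight $\delta^2-Z_1Z_2$. Its mean is $\delta^2$ for a matching source and zero for a foreign one, so three points per source suffice.

Our method, SPI-Signed, carries out this cancellation for all foreign distributions at once, and it keeps the guardrail. To summarize the results, put

$$
\lambda=\log\frac1\alpha,\qquad n_*=\frac{\lambda}{\pi\Delta},\qquad n_{\rm sel}=\frac{2\lambda}{\pi^2\Delta^2},
$$

$$
\psi(x)=(1+x)\log(1+x)+(1-x)\log(1-x),\qquad 0\le x\le1 .
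$$

Theorems 3.6 and 3.7 give the following picture, with thresholds exact up to a factor $1+o(1)$.

| Source size | Best selection rule | Best procedure |
|---|---|---|
| $n<n_*$ | fails for every $L$ | fails for every $L$ |
| $n_*<n<n_{\rm sel}$ | fails for every $L$ | least sufficient $L$ has $\log L=(1+o(1))\,n\psi(n_*/n)+O(\lambda)$ |
| $n>n_{\rm sel}$ | succeeds with $L=\alpha^{-O(1)}$ | succeeds with $L=\alpha^{-O(1)}$ |

The thresholds are the same whether 1% or 99% of the sources match.

## 2 Problem setup

Fix a score function $s$. The real scores $S_1,\dots,S_m$ and the test score $S_{m+1}$ are i.i.d. from a continuous distribution $P$. Independently, continuous distributions $Q_1,\dots,Q_L$ are drawn i.i.d. from a *library* $\Pi$. Source $l$ consists of scores $\tilde S_{l1},\dots,\tilde S_{ln}$ drawn i.i.d. from $Q_l$. Write $F$ and $G$ for the distribution functions of $P$ and of a generic source $Q$, and let $\bar F=1-F$ and $\bar G=1-G$.

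A *procedure* is a possibly randomized function $\hat t$ of the observed scores. It outputs the set $\{y:s(x,y)\le\hat t\}$, whose miscoverage given the data is $\bar F(\hat t)$.

The population Cramér–von Mises distance is

$$
\omega(P,Q)=\Big(\int(G-F)^2\,dF\Big)^{1/2}.
$$

It is symmetric, because $\int(G-F)^2\,d(G-F)=0$. For $\rho\in(0,1)$, let $\mathcal M(\rho,\Delta)$ be the set of pairs $(P,\Pi)$ such that

$$
\Pi(\{P\})\ge\rho,\qquad \omega(P,Q)>\Delta\ \text{ for $\Pi$-almost every }Q\ne P .
$$

There may be infinitely many foreign distributions, and they need not be separated from each other.

A procedure, which may know $\rho$ and $\Delta$, is *valid* if $\mathbb E\bar F(\hat t)\le\alpha$ throughout $\mathcal M(\rho,\Delta)$. This is marginal coverage $1-\alpha$. It is *accurate* if it is valid and also satisfies $\mathbb P\{\bar F(\hat t)\ge\alpha/2\}\ge1/2$ throughout $\mathcal M(\rho,\Delta)$. The second condition rules out trivial sets.

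### 2.1 Background: SPI with subset selection

A *weighting rule* first looks at the real scores and at the rank of each synthetic score among them. From this information, possibly with randomization, it computes weights $W_{lj}$, a number $b$, and ranks $0\le r^-\le r^+\le m+1$. It then sets

$$
\tilde t=\inf\Big\{t:\sum_{l,j}W_{lj}\mathbf 1\{\tilde S_{lj}>t\}\le b\Big\},\qquad
\hat t=\max\{S_{(r^-)},\min\{\tilde t,S_{(r^+)}\}\}, \tag{1}
$$

where $S_{(0)}=-\infty$ and $S_{(m+1)}=+\infty$. For fixed $r^\pm$, coverage lies between $r^-/(m+1)$ and $r^+/(m+1)$ for any synthetic data. This is the guardrail of [2].

A *selection rule* is a weighting rule with nonnegative weights. SPI-Subset [2, Algorithm 2] is a selection rule with weights in $\{0,1\}$, since the Cramér–von Mises statistic is a function of the ranks. The class also allows other rank statistics, soft weights, and data-dependent choices of the level and the number of selected sources.

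## 3 Methodology

### 3.1 Signed weighting of synthetic scores

The method has four parameters: a number of cells $K\ge2$ with $2K<m$, a degree $1\le D\le n-1$, an angle $\varphi\in(0,\frac12]$, and a working level $\alpha'\in(0,1)$.

Let $\Sigma$ be the probability simplex in $\mathbb R^K$, with center $u=(1/K,\dots,1/K)$. The Hellinger angle between two distributions is $\angle(P,Q)=\arccos\int\sqrt{dP\,dQ}$. It is a metric, and grouping into cells cannot increase it.

**Step 1. Construct cells from the real scores.** Let $h=\lfloor(m+1)/K\rfloor$. Sort the first $Kh-1$ real scores, and cut the line at those of rank $h,2h,\dots,(K-1)h$. Write $p\in\Sigma$ for the cell probabilities under $P$, and $q\in\Sigma$ for those under a source $Q$. By construction, $p$ tends to be close to $u$.

**Step 2. Construct the weights.** With $T_D$ the Chebyshev polynomial of degree $D$, define

$$
f(q)=2^{-K}\sum_{\sigma\in\{\pm1\}^K}T_D\Big(\frac{\sum_i\sigma_i\sqrt{q_i}}{\sqrt K\cos\varphi}\Big)^2 . \tag{2}
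$$

**Lemma 3.1.** *The function $f$ is a polynomial in $q$ of degree at most $D$, and $0\le f\le e^{2D\tan\varphi}$ on $\Sigma$. If $\angle(u,q)\ge\varphi$, then $f(q)\le1$. If $\angle(u,q)\le\varphi$, then*

$$
f(q)\ge2^{-K-1}\exp\Big(2D\sqrt{\varphi^2-\angle(u,q)^2}\Big).
$$

We would like to weight each source by $f(q)$, but $q$ is unknown. Since $f$ is a polynomial, it has an unbiased estimator. Let $w$ satisfy $\mathbb Ew(C)=f(q)$ for $C\sim\text{Multinomial}(n-1,q)$ and all $q\in\Sigma$. Set $W_{lj}=w(C_{lj})$, where $C_{lj}$ lists the cell counts of the *other* $n-1$ scores of source $l$. These weights can be negative, although their means are not.

**Step 3. Take a weighted quantile and apply the guardrail.** Use (1) with $b=\alpha'\sum_{l,j}W_{lj}$, $r^-=m$ and $r^+=m+1$. Thus $\hat t=\max\{\tilde t,S_{(m)}\}$, and coverage is always at least $m/(m+1)$.

### 3.2 Simplifying the computation of the weights

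The sum over $2^K$ sign vectors can be avoided. Write $(c)_r=c(c-1)\cdots(c-r+1)$, and let $[z^j]$ extract the coefficient of $z^j$.

**Proposition 3.2.** *Expand $T_D\big(x/(\sqrt K\cos\varphi)\big)^2=\sum_{j=0}^Da_jx^{2j}$. The weight function is*

$$
w(c)=\sum_{j=0}^D\frac{a_j\,(2j)!}{(n-1)_j}\,[z^j]\prod_{i=1}^K\sum_{r\ge0}\frac{(c_i)_r}{(2r)!}z^r ,
$$

*which takes $O(KD^2)$ arithmetic operations to evaluate.*

The size of the weights determines how many sources are needed for the cancellation to take effect.

**Lemma 3.3.** *Let $f$ be any polynomial of degree at most $D\le N$. If $\mathbb Ew(C)=f(q)$ for $C\sim\mathrm{Multinomial}(N,q)$ and all $q\in\Sigma$, then*

$$
\max_c|w(c)|\le(N+1)^K\,e^{N\psi(D/N)/2}\,\max_\Sigma|f| .
$$

### 3.3 Theoretical guarantees

The first result needs neither exact matches nor a gap. It places $\tilde t$ within the range of quantiles of the sources whose *true* distributions are near $P$.

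**Theorem 3.4 (Finite-sample guarantee).** *Let $0<2\epsilon\le\varphi$ and*

$$
\tfrac2\pi(\varphi+\epsilon)+5\varphi^2+\tfrac2K\le\Delta . \tag{3}
$$

*Let $(P,\Pi)$ satisfy $\Pi\{Q:\angle(P,Q)\le\epsilon\}\ge\rho$, and put $\eta=2^{K+2}\rho^{-1}\exp(-2D\sqrt{\varphi^2-4\epsilon^2})$. Suppose that $\bar G(t_-)\ge\alpha'+\eta$ and $\bar G(t_+)\le\alpha'-\eta$ for $\Pi$-almost every $Q$ with $\omega(P,Q)\le\Delta$. Then*

$$
\mathbb P\{\tilde t\notin[t_-,t_+]\}\le m^Ke^{-(m-2K)\epsilon^2}+\frac{16n^{2K}}{L}\exp\Big\{4D\tan\varphi+(n-1)\psi\Big(\frac D{n-1}\Big)\Big\}. \tag{4}
$$

The same function $\psi$ appears in a lower bound for all procedures.

**Theorem 3.5 (Finite-sample impossibility).** *Suppose $\Delta\le1/64$, $16\alpha\le\Delta^2$ and $m\alpha\le1/64$. Put $a=\arcsin(\pi\Delta+3\pi\Delta^2)$. Let $1\le D\le n$ be an integer such that $A=e^{2D\tan(a/2)}$ satisfies*

$$
16\rho\alpha n^2A\le(1-\rho)\Delta^2 . \tag{5}
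$$

*Suppose that either $D=n$ or*

$$
L\le\frac{(1-\rho)^2}{2^{13}n^2A^2}\exp\{n\psi(D/n)-512n\Delta^2\}. \tag{6}
$$

*Then there is a pair in $\mathcal M(\rho,\Delta)$ at which every valid procedure has $\bar F(\hat t)=0$ with probability at least $5/8$.*

### 3.4 Sharp thresholds for the source size

The two bounds meet in the following regime. Fix $\rho\in(0,1)$, and consider sequences with

$$
\alpha\to0,\qquad\lambda^{-1/2}\le\Delta\to0,\qquad m\Delta^2/\lambda\to\infty,\qquad\log m=o(\lambda). \tag{7}
$$

Thus $\Delta$ tends to zero slowly, and $m$ is far smaller than $1/\alpha$. The conclusions below hold from some point on along any such sequence. Let $L^*$ be the least $L$ for which an accurate procedure exists, with $L^*=\infty$ if there is none.

**Theorem 3.6 (All procedures).** *Assume (7).*

1. *If $\limsup n/n_*<1$, then $L^*=\infty$.*
2. *If $\liminf n/n_*>1$ and $n\le\lambda/\Delta^2$, then*

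$$
\log L^*=(1+o(1))\,n\,\psi(n_*/n)+O(\lambda). \tag{8}
$$

*In the second case, SPI-Signed is valid with a number of sources satisfying (8), and it has $\bar F(\hat t)/\alpha\to1$ in probability.*

Since $\psi(x)\ge x^2$, the first term of (8) dominates whenever $n=o(n_{\rm sel})$. Three cases describe the trade-off:

- As $n/n_*$ decreases to one, $(L^*)^{1/n}$ approaches $4$.
- For $n_*\ll n\ll n_{\rm sel}$, we have $\log L^*\sim\lambda^2/(\pi^2n\Delta^2)$.
- If $n$ is any fixed fraction of $n_{\rm sel}$, then $L^*$ is polynomial in $1/\alpha$.

Selection fails in all three cases.

**Theorem 3.7 (Selection rules).** *Assume (7). If $\limsup n/n_{\rm sel}<1$, then no selection rule is accurate, for any $L$. If $\liminf n/n_{\rm sel}>1$, then some selection rule is accurate with $L=\alpha^{-O(1)}$.*

Finally, the lower bound on $m$ in (7) is nearly necessary.

**Proposition 3.8.** *Let $\rho\le1/2$ and $\Delta\le1/64$. If an accurate procedure exists for some $n$ and $L$, then $m\ge c\,\Delta^{-2}\log(\Delta^2/(4\alpha))$, where $c>0$ is an absolute constant.*

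So selection needs each source to have the same order of size as the smallest workable real sample. With signed weights, the sources can be smaller than selection requires by the factor $\pi\Delta/2$.

## 4 Discussion

The signed rule and the selection rules see the same information and use the same formula (1). The gap between their thresholds is therefore caused by the sign constraint alone.

These results are theoretical, and we make no claim about performance at sizes such as $m=n=15$. Near $n_*$, every accurate procedure needs a library of size exponential in $n$. SPI-Signed uses lower bounds on $\rho$ and $\Delta$, and if these are wrong, only the guardrail is assured. We have not determined the $O(\lambda)$ term in (8), which matters when $n$ is of order $n_{\rm sel}$.

## References

[1] V. Vovk, A. Gammerman, G. Shafer. *Algorithmic Learning in a Random World.* Springer, 2005.

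[2] M. Bashari, R. M. Lotan, Y. Lee, E. Dobriban, Y. Romano. Synthetic-powered predictive inference. arXiv:2505.13432, 2025.

[3] M. Bashari, Y. Lee, R. M. Lotan, E. Dobriban, Y. Romano. General synthetic-powered inference. ICML, 2026. arXiv:2509.20345.

[4] T. Ding, A. Angelopoulos, S. Bates, M. Jordan, R. Tibshirani. Class-conditional conformal prediction with many classes. NeurIPS, 2023.

[5] L. Tan, T. Zrnic. Valid inference with synthetic data via task exchangeability. arXiv:2606.13629, 2026.

[6] C. Huang, K. Wang. Learning a size-weight frontier for synthetic-augmented inference. arXiv:2608.28576, 2026.

[7] K. Tian, W. Kong, G. Valiant. Learning populations of parameters. NeurIPS, 2017.

[8] R. K. Vinayak, W. Kong, G. Valiant, S. Kakade. Maximum likelihood estimation for learning populations of parameters. ICML, 2019. arXiv:1902.04553.

[9] R. Vandermeulen, C. Scott. An operator theoretic approach to nonparametric mixture models. *Ann. Statist.*, 2019.

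[10] M. Qiao, G. Valiant. Learning discrete distributions from untrusted batches. ITCS, 2018. arXiv:1711.08113.

[11] N. Linial, N. Nisan. Approximate inclusion-exclusion. *Combinatorica*, 1990.

[12] Y. Wu, P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 2019.

[13] Y. Xu. Orthogonal polynomials and cubature formulae on spheres and on simplices. *Methods Appl. Anal.*, 1998.

[14] M. Baran. Plurisubharmonic extremal functions and complex foliations for the complement of convex sets in $\mathbb R^n$. *Michigan Math. J.*, 1992.

[15] J. Durbin, M. Knott. Components of Cramér–von Mises statistics I. *J. Roy. Statist. Soc. B*, 1972.

## A Related work

**Inference with auxiliary data.** SPI [2] and its generalization [3] have near-nominal guarantees when the synthetic distribution as a whole is close to the real one, and a guardrail otherwise. Clustered conformal prediction [4] pools classes with similar empirical score distributions. Its class-conditional guarantee depends on the clusters being homogeneous. The methods of [5, 6] use historical tasks and guarantee coverage on average over a random new task. Here the target distribution is fixed, and sources may be too small to be classified reliably.

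**Mixtures of small samples.** The closest quantitative results concern mixtures of $L$ binomial samples of size $n$. The mixing distribution can be learned in Wasserstein distance at rate $1/n$ when $n=O(\log L)$ [7], and at rate $1/\sqrt{n\log L}$ over a range of larger $n$ [8]. These results already show a resolution finer than the $1/\sqrt n$ of a single sample. They concern one parameter and are sharp up to constant factors.

Lemma 4.4 of [8] bounds the Bernstein coefficients of a Chebyshev polynomial by $(N+1)e^{D^2/N}$. Lemma 3.3 holds on any simplex and has the smaller exponent $N\psi(D/N)/2$, which is needed to match Theorem 3.5. Identifiability of finite mixtures from grouped data is studied in [9]. If foreign batches are arbitrary rather than internally i.i.d., a constant fraction of them forces error of order $1/\sqrt n$ [10].

**Borrowed techniques.** Pairing Chebyshev polynomials with moment matching is a standard method [11, 12], and [11] is an early example of the quadratic gain from signed coefficients. The passage between the simplex and the sphere in (2) is classical [13]. Inequality (10) below is the known growth bound for polynomials on a simplex [14], and we include its short proof. The direction $\cos\pi s$ in the lower bounds is the first Cramér–von Mises component [15].

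## B Technical background

We use the following standard facts.

- **Chebyshev.** We have $|T_D|\le1$ on $[-1,1]$ and $T_D(\cosh y)=\cosh Dy$. A real polynomial $r$ of degree at most $D$ with $|r|\le1$ on $[-1,1]$ satisfies $|r(x)|\le T_D(x)$ for $x\ge1$. Also $T_D(\sec\varphi)\le e^{D\tan\varphi}$, since $\operatorname{arcosh}(\sec\varphi)=\operatorname{arsinh}(\tan\varphi)$.
- **Markov.** A real polynomial of degree at most $n$ with $|r|\le1$ on $[0,\tau]$ has $|r'|\le2n^2/\tau$ there.
- **Bernstein.** A trigonometric polynomial $r$ of degree at most $D$ satisfies $|r(iy)|\le e^{D|y|}\max_{\mathbb R}|r|$.
- **Wirtinger.** If $r$ is absolutely continuous on $[0,1]$ and vanishes at both ends, then $\|r\|_2\le\|r'\|_2/\pi$.
- **Types.** A count vector $c$ with $K$ entries has probability at least $(N+1)^{-K}$ under $\mathrm{Multinomial}(N,c/N)$.

The function $\psi(x)/x^2=\sum_{k\ge1}x^{2k-2}/(k(2k-1))$ is continuous and at least one on $[0,1]$. Moreover,

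$$
\sup_{y\ge0}\,(xy-\log\cosh y)=\psi(x)/2, \tag{9}
$$

and for $x<1$ the supremum is attained at $y=\operatorname{artanh}x$.

## C Mathematical proofs

### C.1 Proof of Lemma 3.1 and Proposition 3.2

For independent uniform signs, $\mathbb E\exp(x\sum_i\sigma_i\sqrt{q_i})=\prod_i\cosh(x\sqrt{q_i})$. Comparing coefficients gives

$$
\mathbb E\Big(\sum_i\sigma_i\sqrt{q_i}\Big)^{2j}=(2j)!\,[z^j]\prod_i\sum_{r\ge0}\frac{q_i^rz^r}{(2r)!}.
$$

This is a homogeneous polynomial of degree $j$ in $q$, so $f$ has degree at most $D$. The multinomial factorial moments are $\mathbb E\prod_i(C_i)_{r_i}=(n-1)_j\prod_iq_i^{r_i}$, where $j=\sum_ir_i$. This proves the formula in Proposition 3.2. Evaluating it requires $K$ products of polynomials truncated at degree $D$.

Put $\vartheta=\angle(u,q)$. The argument of $T_D$ in (2) has modulus at most $\cos\vartheta/\cos\varphi$, with equality for the two constant sign vectors. Both upper bounds follow. If $\vartheta\le\varphi$, then

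$$
\log\frac{\cos\vartheta}{\cos\varphi}=\int_\vartheta^\varphi\tan x\,dx\ge\frac{\varphi^2-\vartheta^2}2\ge\log\cosh\sqrt{\varphi^2-\vartheta^2}.
$$

Keeping only the constant sign vectors gives $f(q)\ge2^{1-K}\cosh^2(D\sqrt{\varphi^2-\vartheta^2})$, which implies the lower bound. ∎

### C.2 Proof of Lemma 3.3

By scaling, assume $\max_\Sigma|f|=1$. We first show that for $z\in\mathbb C^K$ and $y\ge0$,

$$
\sum_kz_k=1,\quad\sum_k|z_k|=\cosh y\quad\Longrightarrow\quad|f(z)|\le e^{Dy}. \tag{10}
$$

If $y=0$, then $z\in\Sigma$. Otherwise write $z_k=(x_k+ix_k')^2$ with real vectors $x,x'$. The hypotheses give

$$
\|x\|^2-\|x'\|^2=1,\qquad x\cdot x'=0,\qquad\|x\|^2+\|x'\|^2=\cosh y .
$$

Hence $x=\cosh(y/2)\,\mathbf e$ and $x'=\sinh(y/2)\,\mathbf e'$ for orthonormal vectors $\mathbf e,\mathbf e'$.

Let $q(\theta)$ be the coordinatewise square of $\mathbf e\cos(\theta/2)+\mathbf e'\sin(\theta/2)$. It lies in $\Sigma$ for real $\theta$, and $q(iy)=z$. The function $f(q(\theta))$ is a trigonometric polynomial of degree at most $D$, so Bernstein's inequality proves (10).

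Now let $\tilde f(z)=\sum_cw(c)\binom Ncz^c$. This polynomial is homogeneous of degree $N$. It equals $f$ on $\Sigma$, and hence on the complex hyperplane $\sum z_k=1$. Suppose $\sum|z_k|=1$ and $\zeta=\sum z_k\ne0$, and write $1/|\zeta|=\cosh y$. By (10) and (9),

$$
|\tilde f(z)|=|\zeta|^N|f(z/\zeta)|\le\frac{e^{Dy}}{\cosh^Ny}\le e^{N\psi(D/N)/2}.
$$

The final bound extends to $\zeta=0$ by continuity. Cauchy's estimate on the torus $|z_k|=c_k/N$ gives

$$
|w(c)|\binom Nc\prod_k(c_k/N)^{c_k}\le e^{N\psi(D/N)/2}.
$$

The bound on types completes the proof. ∎

### C.3 Proof of Theorem 3.4

We use three lemmas. The first shows that the cells are nearly balanced under $P$.

**Lemma C.1.** *The event $E=\{\mathrm{KL}(u\|p)\le\epsilon^2\}$ has probability at least $1-m^Ke^{-(m-2K)\epsilon^2}$. On $E$, we have $\angle(u,p)\le\epsilon$.*

*Proof.* The vector $p$ is Dirichlet$(h,\dots,h)$. Its density with respect to the uniform probability measure on $\Sigma$ is

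$$
\binom{Kh-1}{K-1}\frac{(Kh-K)!}{(h-1)!^K}\prod_ip_i^{h-1}\le m^K\prod_i(Kp_i)^{h-1}=m^Ke^{-K(h-1)\mathrm{KL}(u\|p)}.
$$

Since $K(h-1)\ge m-2K$, the probability bound follows. The AM–GM inequality gives $\cos\angle(u,p)\ge e^{-\mathrm{KL}(u\|p)/2}$. The second claim follows from $\cos x\le e^{-x^2/2}$ on $[0,\pi/2]$. ∎

The second lemma relates the angle to the Cramér–von Mises distance.

**Lemma C.2.** *Assume (3) and $2\epsilon\le\varphi$. On $E$, every $Q$ with $\angle(u,q)\le\varphi$ has $\omega(P,Q)\le\Delta$.*

*Proof.* We have $\omega(P,Q)=\|G\circ F^{-1}-\mathrm{id}\|_2$ on $[0,1]$. Let $\gamma$ be the piecewise linear function through the points $(p_1+\dots+p_i,\ q_1+\dots+q_i)$, for $0\le i\le K$. By monotonicity, almost everywhere

$$
|G\circ F^{-1}-\gamma|\le\max_iq_i\le(K^{-1/2}+\varphi)^2\le2/K+2\varphi^2 .
$$

Put $\xi=\sqrt{\gamma'}-1$ and $\bar\xi=\int_0^1\xi$. Then $\|\xi\|_2=\|\sqrt p-\sqrt q\|\le\varphi+\epsilon$. Since $\gamma(1)=1$, we have $2\bar\xi+\|\xi\|_2^2=0$, and therefore

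$$
\gamma(x)-x=2\int_0^x(\xi-\bar\xi)+\int_0^x(\xi^2-\|\xi\|_2^2).
$$

By Wirtinger's inequality, the first term has $L^2$ norm at most $2\|\xi\|_2/\pi$. The second has modulus at most $\|\xi\|_2^2\le\frac94\varphi^2$. Adding the three bounds and using (3) proves the claim. ∎

The third lemma applies to any weight function.

**Lemma C.3.** *Condition on the real scores. Suppose $|w|\le B$ and that its mean $f$ is nonnegative. Let $\eta>0$, and let $t_\pm$ satisfy the tail conditions of Theorem 3.4. If $f(q)\le1$ whenever $\omega(P,Q)>\Delta$, and $\int_{\omega(P,Q)\le\Delta}f(q)\,d\Pi\ge2/\eta$, then*

$$
\mathbb P\{\tilde t\notin[t_-,t_+]\}\le16B^2/L .
$$

*Proof.* Let $\hat H(t)=(Ln)^{-1}\sum_{l,j}W_{lj}(\mathbf 1\{\tilde S_{lj}>t\}-\alpha')$, so that $\tilde t=\inf\{t:\hat H(t)\le0\}$. Given $Q_l$, the weight $W_{lj}$ is independent of $\tilde S_{lj}$. Hence

$$
H(t):=\mathbb E\hat H(t)=\int f(q)\,(\bar G(t)-\alpha')\,d\Pi .
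$$

Sources with $\omega>\Delta$ contribute at most one in absolute value. So $H(t)\ge1$ for all $t\le t_-$, and $H(t_+)\le-1$. Thus $\tilde t\in[t_-,t_+]$ whenever $\sup_t|\hat H-H|<1$.

Fix $j$. The pairs $(W_{lj},\tilde S_{lj})$ are independent across $l$. By symmetrization, the $L^2$ norm of the largest deviation of $\sum_lW_{lj}\mathbf 1\{\tilde S_{lj}>t\}$ from its mean is at most

$$
2\,\Big\|\sup_t\Big|\sum_l\sigma_lW_{lj}\mathbf 1\{\tilde S_{lj}>t\}\Big|\Big\|_2\le4B\sqrt L .
$$

Here the $\sigma_l$ are independent signs. For the last inequality, condition on the data, order the sources by score, and apply Doob's $L^2$ inequality to the partial sums.

The same bound holds with $\mathbf 1\{\tilde S_{lj}\le t\}$. Write $\mathbf 1\{S>t\}-\alpha'=(1-\alpha')\mathbf 1\{S>t\}-\alpha'\mathbf 1\{S\le t\}$ and average over $j$. This gives $\|\sup_t|\hat H-H|\|_2\le4B/\sqrt L$, which implies the claim. ∎

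To prove the theorem, work on $E$. By Lemmas C.2 and 3.1, sources with $\omega>\Delta$ have $f(q)\le1$. Sources with $\angle(P,Q)\le\epsilon$ have $\angle(u,q)\le2\epsilon$, so they satisfy $\omega\le\Delta$ and $f(q)\ge2/(\rho\eta)$. By Lemmas 3.1 and 3.3, we may take

$$
B=n^K\exp\{2D\tan\varphi+\tfrac12(n-1)\psi(D/(n-1))\}.
$$

Lemmas C.1 and C.3 now give (4). ∎

### C.4 Proof of Theorem 3.5

**Step 1. A family of sources.** Let $v(s)=\sqrt2\cos\pi s$, so that $1$ and $v$ are orthonormal on $[0,1]$. For $t\in[0,\Delta^2]$, let $Q_{\theta,t}$ have density

$$
g_{\theta,t}(s)=(1-t)\big(\cos\tfrac\theta2+v(s)\sin\tfrac\theta2\big)^2\,\mathbf 1_{[0,1]}(s)+t\,\mathbf 1_{(1,2]}(s).
$$

The two real distributions will be $P_0=Q_{0,0}$, which is uniform on $[0,1]$, and $P_1=Q_{0,8\alpha}$.

On $[0,1]$ we have $g_{\theta,0}=1+v\sin\theta+\frac12(1-\cos\theta)\cos2\pi s$. Integration gives

$$
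\pi^2\omega(P_0,Q_{\theta,0})^2=\sin^2\theta+(1-\cos\theta)^2/32 .
$$

For $a\le|\theta|\le\pi/2$, this is at least $\sin^2a$. For $\pi/2\le|\theta|\le\pi$, concavity in $\cos\theta$ shows that it is at least $1/8\ge\sin^2a$. Put $\Theta=\{\theta:a\le|\theta|\le\pi\}$. Moving mass $t$ changes a distribution function by at most $t$, so

$$
\omega(P_0,Q_{\theta,t})\ge\Delta+2\Delta^2\qquad(\theta\in\Theta,\ 0\le t\le\Delta^2). \tag{11}
$$

Call $Q$ *far* if $\omega(P_0,Q)\ge\Delta+2\Delta^2$. Restricting the defining integral to $[0,1]$ shows that a far $Q$ also satisfies

$$
\omega(P_1,Q)\ge\sqrt{1-8\alpha}\,\big(\omega(P_0,Q)-8\alpha\big)\ge\omega(P_0,Q)-16\alpha>\Delta .
$$

**Step 2. Imitating the difference between $P_1$ and $P_0$.** Let $r$ be a real trigonometric polynomial of degree at most $D$, with $|r|\le1$ on $\Theta$. Its even part is an even polynomial of degree at most $2D$ in $\cos(\theta/2)$, bounded by one on $[-\cos(a/2),\cos(a/2)]$. Hence $|r(0)|\le T_{2D}(\sec(a/2))\le A$.

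The Hahn–Banach and Riesz theorems give a signed measure $\nu_1$ on $\Theta$ with total variation norm $\|\nu_1\|\le A$, such that $\int r\,d\nu_1=r(0)$ for all trigonometric polynomials of degree at most $D$.

In the same way, Markov's inequality gives a signed measure $\nu_2$ on $[0,\Delta^2]$ with $\|\nu_2\|\le16\alpha n^2/\Delta^2$, such that $\int r\,d\nu_2=r(8\alpha)-r(0)$ for all polynomials of degree at most $n$.

Regard $\nu=\nu_1\otimes\nu_2$ as a signed measure on far sources. It has total mass zero, and $\rho\|\nu\|\le1-\rho$ by (5).

For $x\in[0,2]^n$, let $\phi_x(\theta,t)=\prod_jg_{\theta,t}(x_j)$. It has trigonometric degree at most $n$ in $\theta$, and degree at most $n$ in $t$. Define the residual

$$
R(x)=\phi_x(0,8\alpha)-\phi_x(0,0)-\int\phi_x\,d\nu=\int\big[\phi_x(\theta,8\alpha)-\phi_x(\theta,0)\big]\,d(\delta_0-\nu_1)(\theta).
$$

Only frequencies above $D$ contribute to the last integral. In particular, $R=0$ if $D=n$.

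**Step 3. Dominating the residual by a mixture.** Suppose $D<n$, and let $y=\operatorname{artanh}(D/n)$. For a library $\Xi$, write $M_\Xi$ for the joint density of the $n$ scores of one source. Orthonormality gives

$$
\int|g_{\theta+iy,t}|=(1-t)\cosh y+t\le\cosh y .
$$

Let $\Xi_0$ be the law of the density proportional to $|g_{\theta+iy,t}|$, with $\theta$ uniform on $[-\pi,\pi]$ and $t$ independently uniform on $\{0,8\alpha\}$.

Since $\phi_x$ is real for real $\theta$, we have $|\phi_x(\theta-iy,t)|=|\phi_x(\theta+iy,t)|$. A contour shift therefore bounds the modulus of its $k$th Fourier coefficient by

$$
\frac{e^{-|k|y}}{2\pi}\int_{-\pi}^\pi|\phi_x(\theta+iy,t)|\,d\theta .
$$

There are two values of $t$ and at most $2n$ contributing frequencies, and $\|\delta_0-\nu_1\|\le2A$. By (9),

$$
|R|\le8nA\,e^{-Dy}\cosh^n(y)\,M_{\Xi_0}=8nA\,e^{-n\psi(D/n)/2}M_{\Xi_0}. \tag{12}
$$

**Step 4. Making this mixture far.** Sources with $\omega(P_0,Q)\ge2\Delta$ are already far. Replace every other source of $\Xi_0$, with equal probabilities, by one of the two sources $Q_\pm$ with distribution functions

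$$
G_\pm=G\pm16\Delta\min(G,1-G).
$$

For such a source, $\|\min(G,1-G)\|_{L^2[0,1]}\ge12^{-1/2}-2\Delta\ge1/4$. Hence $\omega(P_0,Q_\pm)\ge4\Delta-2\Delta$, and both replacements are far.

Their densities satisfy $g_+g_-=(1-256\Delta^2)g^2$. By the AM–GM inequality, the resulting library $\Xi$ satisfies

$$
M_\Xi\ge(1-256\Delta^2)^{n/2}M_{\Xi_0}\ge e^{-256n\Delta^2}M_{\Xi_0}. \tag{13}
$$

If $D=n$, let $\Xi$ instead be the point mass at $Q_{\pi,0}$.

**Step 5. Two indistinguishable libraries.** Write $\nu=\nu^+-\nu^-$ for the Jordan decomposition, and put $c=1-\rho-\rho\|\nu\|/2\ge(1-\rho)/2$. Define

$$
\Pi_0=\rho(\delta_{P_0}+\nu^+)+c\,\Xi,\qquad\Pi_1=\rho(\delta_{P_1}+\nu^-)+c\,\Xi .
$$

Both pairs $(P_i,\Pi_i)$ belong to $\mathcal M(\rho,\Delta)$, and $M_{\Pi_1}-M_{\Pi_0}=\rho R$. If $D=n$, the synthetic data have the same law under both. Otherwise (12) and (13) give

$$
|M_{\Pi_1}-M_{\Pi_0}|\le\chi M_{\Pi_0},\qquad\chi=\frac{16nA}{1-\rho}\,e^{256n\Delta^2-n\psi(D/n)/2}.
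$$

The Kullback–Leibler divergence per source is then at most $\chi^2$. By Pinsker's inequality and (6), the two laws of the synthetic data are within total variation distance $\chi\sqrt{L/2}\le1/8$. The two laws of the real data are within $8m\alpha\le1/8$.

Under $P_1$, a threshold $\hat t\le1$ has miscoverage at least $8\alpha$. Validity forces this event to have probability at most $1/8$ under $(P_1,\Pi_1)$. It therefore has probability at most $3/8$ under $(P_0,\Pi_0)$, where every threshold above $1$ has miscoverage zero. ∎

### C.5 Proof of Theorem 3.6

In both cases $n\le\lambda^2$ eventually, so $\log(n/\Delta)=O(\log\lambda)$. Continuity and positivity of $\psi(x)/x^2$ imply that $\psi(x')/\psi(x)\to1$ whenever $x'/x\to1$ within $(0,1]$.

**Lower bounds.** The initial conditions of Theorem 3.5 eventually hold under (7). Since $2\tan(a/2)\sim\pi\Delta$, the largest integer $D_0$ satisfying (5) has $D_0\sim n_*$.

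In the first case, take $D=n$ to obtain $L^*=\infty$. In the second, take $D=D_0<n$. Then $\log A=O(\lambda)$ and $n\Delta^2\le\lambda$, so (6) gives $\log L^*\ge n\psi(D_0/n)-O(\lambda)$.

**Upper bound.** Choose

$$
K=\lceil\Delta^{-3/2}\rceil,\qquad\epsilon^2=\frac{2\lambda+K\log m}{m-2K},\qquad\alpha'=\alpha(1-2/\lambda). \tag{14}
$$

Here $K=O(\lambda^{3/4})=o(m)$. Eventually $m\ge\lambda/\Delta^2$, and $(\log m)/m$ is decreasing, so

$$
\frac{K\log m}{m\Delta^2}\le\frac{K\log(\lambda/\Delta^2)}{\lambda}\to0 .
$$

Together with (7), this gives $\epsilon=o(\Delta)$. Choose $\varphi$ to give equality in (3), so that $\varphi\sim\pi\Delta/2$. The least $D$ with $\eta\le\alpha/\lambda$ satisfies $D\sim n_*$, and hence $D\le n-1$ eventually.

The first term of (4) equals $\alpha^2$. Let $L$ be the least integer making the second term at most $\alpha^2$. Since $K\log n=o(\lambda)$ and $D\tan\varphi=O(\lambda)$, this $L$ satisfies (8).

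Almost every source within distance $\Delta$ equals $P$. We may therefore choose $t_\pm$ with $\bar F(t_-)=\alpha(1-1/\lambda)$ and $\bar F(t_+)=\alpha(1-3/\lambda)$. Then $\tilde t\in[t_-,t_+]$ with probability at least $1-2\alpha^2$. Since $\hat t\ge\tilde t$,

$$
\mathbb E\bar F(\hat t)\le\alpha(1-1/\lambda)+2\alpha^2\le\alpha .
$$

Finally, $\mathbb P\{S_{(m)}>t_+\}\le m\alpha\to0$. Hence $\bar F(\hat t)/\alpha\to1$ in probability. ∎

### C.6 Proof of Theorem 3.7

**Failure below $n_{\rm sel}$.** Let $P$ be uniform on $[0,1]$, let $\tau=1/(8m)$, and let $v(s)=\sqrt2\cos\pi s$. Define two foreign sources whose densities on $[0,1-\tau]$ are

$$
Z^{-1}\exp\{\pm\theta v(s/(1-\tau))\},\qquad Z=\int_0^1e^{\theta v}=\sum_{j\ge0}\frac{(\theta^2/2)^j}{j!^2}\in[1,e^{\theta^2/2}].
$$

Their remaining mass $\tau$ is uniform on $[1-\tau,1]$ in library 0, and uniform on $[1,2]$ in library 1. Each library gives probability $\rho$ to $P$ and $(1-\rho)/2$ to each foreign source.

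The foreign sources are at distance at least $(1-\tau)^{3/2}(\theta/\pi-O(\theta^2))$ from $P$. So we can choose $\theta\sim\pi\Delta$ such that both libraries, paired with $P$, belong to $\mathcal M(\rho,\Delta)$. Since $\limsup n\theta^2/(2\lambda)<1$ and $\log(mn)=o(\lambda)$, eventually

$$
8n\alpha/\tau\le(1-\rho)Z^{-n}. \tag{15}
$$

Let $\mathcal G$ consist of the real scores, the rule's randomization, and the censored scores $\min(\tilde S_{lj},1-\tau)$. It has the same law under both libraries. Work on the event $E'=\{S_{(m)}<1-\tau\}$, which has probability at least $7/8$. There $\mathcal G$ determines all ranks used by the rule. It therefore determines $b$, $r^\pm$, and the nonnegative numbers

$$
V_l=\sum_jW_{lj}\mathbf 1\{\tilde S_{lj}\ge1-\tau\}.
$$

Given $\mathcal G$, the sources are independent.

Under library 0, let $I_l$ indicate that source $l$ has a score above $1-8\alpha$. Its conditional mean is at most $8n\alpha/\tau$. The total weight above $1-8\alpha$ is at most $\sum_lV_lI_l$.

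Under library 1, let $J_l$ indicate that source $l$ is foreign. The likelihood ratio of its censored scores, foreign against matching, is at least $Z^{-n}$, because averaging the two signs produces a hyperbolic cosine. So $J_l$ has conditional mean at least $(1-\rho)Z^{-n}$. The total weight above $1$ equals $\sum_lV_lJ_l$.

By (15), $\sum_lV_lJ_l$ conditionally stochastically dominates $\sum_lV_lI_l$. With nonnegative weights, $\tilde t\le t$ holds exactly when the total weight above $t$ is at most $b$. Hence, on $E'$,

$$
\mathbb P_1\{\tilde t\le1\mid\mathcal G\}\le\mathbb P_0\{\tilde t\le1-8\alpha\mid\mathcal G\}.
$$

All finite clipping points lie below $1-\tau\le1-8\alpha$, so the same inequality holds for $\hat t$. Validity under library 0 gives $\mathbb P_0\{\hat t\le1-8\alpha\}\le1/8$. Therefore $\mathbb P_1\{\hat t\le1\}\le1/4$, and the rule is not accurate.

**Success above $n_{\rm sel}$.** Use the parameters (14) and the same $\varphi$ as in Section C.5. Let $\kappa$ be the minimum of $\mathrm{KL}(u\|q)$ over $\angle(u,q)\ge\varphi$. By convexity along segments from $u$, it is attained at angle exactly $\varphi$.

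At that angle, write $Kq_i=(1+\xi_i)^2$. Then $|\xi_i|\le\sqrt K\varphi\to0$ and $K^{-1}\sum_i\xi_i^2\sim\varphi^2$. Since

$$
\mathrm{KL}(u\|q)=K^{-1}\sum_i\big(2\xi_i+\xi_i^2-2\log(1+\xi_i)\big),
$$

we obtain $\kappa\sim2\varphi^2\sim\pi^2\Delta^2/2$.

Fix a sufficiently small $\delta>0$. Use only $N+1\le n$ scores per source, where $K$ divides $N$ and $N\sim(1+\delta)n_{\rm sel}$. Take the nonnegative weight $w(c)=B\,\mathbf 1\{c=Nu\}$. Its mean is proportional to $e^{-N\,\mathrm{KL}(u\|q)}$, and we choose $B$ to make it

$$
f(q)=\exp\{N(\kappa-\mathrm{KL}(u\|q))\}.
$$

The bound on types gives $B\le(N+1)^Ke^{N\kappa}=\alpha^{-O(1)}$.

On the event $E$ of Lemma C.1, foreign sources have $f\le1$ by Lemma C.2. Also,

$$
f(p)\ge e^{N(\kappa-\epsilon^2)}=e^{(1+\delta+o(1))\lambda}\ge2\lambda/(\rho\alpha).
$$

Apply Lemma C.3 with $\eta=\alpha/\lambda$ and $L=\lceil16B^2/\alpha^2\rceil$. Accuracy follows as at the end of Section C.5. ∎

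### C.7 Proof of Proposition 3.8

In the notation of Section C.4, let $P'=Q_{a,\Delta^2}$ and $\Pi=\frac12(\delta_{P_0}+\delta_{P'})$. By (11) and the symmetry of $\omega$, both $(P_0,\Pi)$ and $(P',\Pi)$ belong to $\mathcal M(\rho,\Delta)$.

On $[0,1]$, the function $g_{a,0}-1$ has integral zero and modulus at most $2a\le1/2$. Therefore

$$
\mathrm{KL}(P_0\|P')\le4a^2-\log(1-\Delta^2)=O(\Delta^2).
$$

For an accurate procedure, the event $\{\hat t\le1\}$ has probability at least $1/2$ under $P_0$, and at most $\alpha/\Delta^2$ under $P'$. The synthetic data have the same law in both cases. The data-processing inequality gives

$$
m\,\mathrm{KL}(P_0\|P')\ge\tfrac12\log(\Delta^2/\alpha)-\log2=\tfrac12\log\big(\Delta^2/(4\alpha)\big),
$$

which proves the claim. ∎
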